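# Short convergence proofs for an improved Dai–Liao-style hybrid conjugate gradient method and its projection extension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan, Shao, Zeng, Liu, Rong and Zhou proved global convergence of a hybrid conjugate gradient method for nonconvex minimization, and of its extension to constrained monotone equations. We give short, self-contained proofs of both theorems. For minimization with Wolfe steps, a path-length argument shows that the gradient norms have lower limit zero whenever the objective is continuously differentiable and bounded below. It uses no Zoutendijk condition, Lipschitz constant or compactness. For a continuous monotone equation with a solution in a closed convex set, one residual estimate and the classical projection inequality give convergence to a solution. The same estimates recover the two rate theorems under their original additional assumptions, and sharpen the second.

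**Keywords:** conjugate gradient method, global convergence, Wolfe line search, monotone equations

**MSC classification:** 65K05, 90C30

## 1 | INTRODUCTION

### 1.1 | Conjugate gradient method

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable. A conjugate gradient (CG) method for the problem

$$\min_{x\in\mathbb R^n}f(x)$$

takes steps $x_{k+1}=x_k+l_kd_k$, where $d_k$ combines the gradient $\omega_k=\nabla f(x_k)$ with the previous direction.

Building on Dai and Liao [2], Jian et al. [3], and Aminifard and Babaie-Kafaki [4], Yuan et al. [1] introduced the iDLHCG method. We write its direction for a general sequence of vectors $F_k$, with $F_k=\omega_k$ in the case of minimization. Fix $\nu>1$ and $t\ge0$. Set $d_0=-F_0$ and

$$d_k=-F_k+\max\{0,\min\{\hat\beta_k,\beta_k\}\}\,d_{k-1},\qquad k\ge1. \tag{1}$$

Here $\beta_k$ is an arbitrary real number, and

$$\hat\beta_k=\frac{\|F_k\|^2-\max\left\{0,\frac{\|F_k\|}{\|d_{k-1}\|}F_k^\top d_{k-1},\frac{\|F_k\|}{\|F_{k-1}\|}F_k^\top F_{k-1}\right\}-t\max\{0,F_k^\top(x_k-x_{k-1})\}}{d_{k-1}^\top p_{k-1}},$$

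$$p_{k-1}=F_k+\lambda_k\frac{\|F_k\|}{\|d_{k-1}\|}d_{k-1},\qquad \lambda_k=\nu+\max\left\{0,-\frac{F_k^\top d_{k-1}}{\|F_k\|\|d_{k-1}\|}\right\}.$$

The first global convergence theorem of [1] gives $\liminf_k\|\omega_k\|=0$ for Wolfe steps, provided that the initial level set is bounded and $\nabla f$ is Lipschitz near it. Its proof invokes Zoutendijk's theorem [5]. Arguments without a Lipschitz constant go back to Wolfe [6]. A recent version, due to Mannel [7, Theorems 4.10 and 4.11], uses either uniform continuity of the gradient or a cluster point of the iterates.

### 1.2 | Conjugate gradient projection method

The second problem is to solve

$$Q(x)=0,\qquad x\in C, \tag{2}$$

where $C\subseteq\mathbb R^n$ is closed and convex, and $Q:\mathbb R^n\to\mathbb R^n$ is continuous and monotone. Monotonicity means that $(Q(x)-Q(y))^\top(x-y)\ge0$ for all $x,y$. The iDLHCGP method of [1] uses (1) with $F_k=Q_k:=Q(x_k)$, followed by the hyperplane projection of Solodov and Svaiter [8]. The second global convergence theorem of [1] says that the iterates converge to a solution whenever one exists.

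General frameworks for such methods appear in [9, 10]. Without Lipschitz continuity, the customary proof assumes that the residuals stay away from zero and deduces that the step sizes vanish. It then extracts limits of both iterates and directions, and derives two incompatible inequalities. This is the route of [1, Theorem 3], [11, Theorem 4.1] and, recently, [12, Theorem 1].

### 1.3 | Motivation and main contributions

We ask how much of this apparatus the two global convergence theorems need. Both line searches bound $\|F_k\|$ by quantities measured across a single step, and continuity can be applied directly to these bounds. Theorems 1–4 below imply the theorems with the same numbers in [1].

- **Minimization.** If the gradients stayed away from zero, the iterates would have finite path length, which the curvature condition forbids. This proof needs no subsequence and no lower bound on the step size. It assumes only that $f$ is $C^1$ and bounded below (Theorem 1).
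- **Monotone equations.** When (2) is solvable, one passage to the limit shows that a cluster point is a solution (Theorem 3). The projection inequality of [8] is retained and proved. The contradiction argument and the limits of step sizes and directions are removed.
- **Rates.** The same estimates give a linear rate when the Hessian is uniformly positive definite and bounded (Theorem 2). For Lipschitz $Q$ with a local error bound, they give the rate $O(k^{-c/2})$, where $c\ge1$ is the line search parameter (Theorem 4). The rate in [1] is $O(k^{-1/2})$.

Remarks 1 and 3 credit the ideas that we borrow. Sections 2 and 3 treat the two methods, and Section 4 concludes.

Both algorithms stop when $F_k=0$, since a stationary point or a solution has then been found. The theorems concern infinite runs, so $F_k\ne0$ throughout. Norms are Euclidean.

## 2 | THE HYBRID CG METHOD

### 2.1 | Algorithm framework and properties

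**Algorithm 1 (iDLHCG [1]).** Choose $x_0\in\mathbb R^n$ and $0<\sigma_1<\sigma_2<1$. For $k=0,1,\dots$, compute $d_k$ from (1) with $F_k=\omega_k$. Set $x_{k+1}=x_k+l_kd_k$, where $l_k>0$ satisfies the Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\sigma_1l_k\omega_k^\top d_k,\qquad \omega_{k+1}^\top d_k\ge\sigma_2\,\omega_k^\top d_k. \tag{3}$$

The following lemma condenses the direction estimates of [1]. It serves both methods.

**Lemma 1.** *Put $\kappa=\frac12(1-\frac1\nu)$. The directions (1) are well defined and satisfy*

$$2\kappa\|F_k\|\le\|d_k\|\le2\|F_k\|,\qquad -F_k^\top d_k\ge\kappa\|F_k\|\|d_k\|. \tag{4}$$

*Proof.* If $d_{k-1}\neq0$, the numerator of $\hat\beta_k$ is at most $\|F_k\|^2$, and its denominator equals $\nu\|F_k\|\|d_{k-1}\|+\max\{0,F_k^\top d_{k-1}\}$. So the coefficient of $d_{k-1}$ in (1) lies between $0$ and $\|F_k\|/(\nu\|d_{k-1}\|)$, and

$$\|d_k+F_k\|\le\|F_k\|/\nu .$$

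This bound is trivial for $k=0$ and forces $d_k\ne0$, so by induction it holds for all $k$. The triangle inequality gives the bounds on $\|d_k\|$. Finally,

$$-F_k^\top d_k=\|F_k\|^2-F_k^\top(d_k+F_k)\ge2\kappa\|F_k\|^2\ge\kappa\|F_k\|\|d_k\|.\qquad\square$$

### 2.2 | Convergence analysis

**Assumption 1.** The function $f$ is continuously differentiable and bounded below.

The hypotheses of [1, Theorem 1] imply this, because a continuous function with a nonempty bounded level set $\{f\le f(x_0)\}$ attains its minimum.

**Theorem 1.** *Under Assumption 1, Algorithm 1 satisfies $\liminf_{k\to\infty}\|\omega_k\|=0$.*

*Proof.* Write the second condition in (3) as $(\omega_{k+1}-\omega_k)^\top d_k\ge-(1-\sigma_2)\omega_k^\top d_k$. By (4) and the Cauchy–Schwarz inequality, the two conditions give

$$f(x_k)-f(x_{k+1})\ge\sigma_1\kappa\,\|\omega_k\|\,\|x_{k+1}-x_k\|, \tag{5}$$

$$\|\omega_{k+1}-\omega_k\|\ge(1-\sigma_2)\kappa\,\|\omega_k\|. \tag{6}$$

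Suppose that $\|\omega_k\|\ge\varepsilon>0$ for all large $k$. Since $f$ is bounded below, summing (5) gives $\sum_k\|x_{k+1}-x_k\|<\infty$, so $\{x_k\}$ converges. Continuity of $\nabla f$ then gives $\omega_{k+1}-\omega_k\to0$, contradicting (6). $\square$

*Remark 1.* Inequality (5) is the descent condition studied by Absil, Mahony and Andrews [13], and (6) is the usual consequence of Wolfe's curvature condition [6]. Deducing finite path length from a lower bound on the gradients is an idea from trust region theory [14]. Related summability arguments for $C^1$ line search methods appear in [15].

*Remark 2.* If $\nabla f$ is also $L$-Lipschitz on the initial level set, as in [1], then (5) and (6) give

$$f(x_k)-f(x_{k+1})\ge\sigma_1(1-\sigma_2)\kappa^2L^{-1}\|\omega_k\|^2. \tag{7}$$

Hence $\sum_k\|\omega_k\|^2<\infty$ in that case, which recovers the estimate obtained within the proof in [1].

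### 2.3 | Convergence rate analysis

The standard linear rate argument now applies to (7).

**Theorem 2.** *Let $f$ be twice continuously differentiable, with $N_1I\preceq\nabla^2f\preceq N_2I$ on $\mathbb R^n$ and $N_1>0$. Let $x^*$ be its minimizer. Then Algorithm 1 satisfies $\|x_k-x^*\|\le a\theta^k$ for some $a>0$ and $\theta\in(0,1)$.*

*Proof.* Taylor's formula gives $f(y)\ge f(x)+\nabla f(x)^\top(y-x)+\frac{N_1}2\|y-x\|^2$. First take $(x,y)=(x^*,x_k)$. Then take $x=x_k$ and minimize both sides over $y$. The results are

$$\frac{N_1}2\|x_k-x^*\|^2\le f(x_k)-f(x^*)\le\frac{\|\omega_k\|^2}{2N_1}.$$

By the right inequality and (7) with $L=N_2$, each step multiplies $f(x_k)-f(x^*)$ by at most $\theta^2:=1-2\sigma_1(1-\sigma_2)\kappa^2N_1/N_2$. This number lies in $(0,1)$ because $0<\kappa<\frac12$. The left inequality finishes the proof. $\square$

## 3 | THE HYBRID CG PROJECTION METHOD

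### 3.1 | Algorithm framework and properties

Let $P_C$ be the Euclidean projection onto $C$. We use the standard fact that $\|P_C[x]-P_C[y]\|\le\|x-y\|$ for all $x,y$.

**Algorithm 2 (iDLHCGP [1]).** Choose $x_0\in C$, $\tau\in(0,2)$, $\rho\in(0,1)$, $\zeta\in(0,1]$, $\delta>0$, $c\ge1$ and $\eta\ge0$. For $k=0,1,\dots$, proceed as follows.

1. Compute $d_k$ from (1) with $F_k=Q_k$.
2. Try $l=\zeta,\zeta\rho,\zeta\rho^2,\dots$ until the point $z=x_k+ld_k$ satisfies $Q(z)\neq0$ and
$$-Q(z)^\top d_k\ge\delta\, l\,\frac{\|Q(z)\|^{1/c}}{\eta+\|Q(z)\|^{1/c}}\,\|d_k\|^2. \tag{8}$$
Call the accepted step $l_k$ and the accepted point $w_k$.
3. With $u_k=Q(w_k)/\|Q(w_k)\|$ and $h_k=u_k^\top(x_k-w_k)$, set $x_{k+1}=P_C[x_k-\tau h_ku_k]$.

The requirement $Q(z)\ne0$ is implicit in [1], where the update divides by $\|Q(w_k)\|^2$. Stating it changes no run on which the original algorithm is defined.

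Put

$$r_k=\|w_k-x_k\|,\qquad q_k=\|Q(w_k)\|,\qquad z_k=x_k+(w_k-x_k)/\rho .$$

If $l_k<\zeta$, then $z_k$ is the last rejected trial point.

**Lemma 2.** *If $Q$ is continuous, the line search terminates. Moreover, with $A=\max\{\delta/\rho,1/\zeta\}$,*

$$\kappa\|Q_k\|\le\|Q(z_k)-Q_k\|+Ar_k\qquad\text{for all }k. \tag{9}$$

*Proof.* The fraction in (8) is at most $1$. So every rejected point $z=x_k+ld_k$, including one with $Q(z)=0$, satisfies $-Q(z)^\top d_k<\delta\|z-x_k\|\|d_k\|$. By (4),

$$\kappa\|Q_k\|\le\frac{(Q(z)-Q_k)^\top d_k-Q(z)^\top d_k}{\|d_k\|}<\|Q(z)-Q_k\|+\delta\|z-x_k\|.$$

The right side tends to $0$ with $l$, so only finitely many trials are rejected. If $l_k<\zeta$, taking $z=z_k$ gives (9). If $l_k=\zeta$, then (4) gives $\kappa\|Q_k\|\le\|d_k\|=r_k/\zeta$. $\square$

### 3.2 | Convergence analysis

The hypotheses are exactly those of [1, Theorem 3].

**Assumption 2.** Problem (2) has a nonempty solution set $S$, and $Q$ is continuous and monotone on $\mathbb R^n$.

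**Theorem 3.** *Under Assumption 2, the iterates of Algorithm 2 converge to a point of $S$. In particular, $\|Q_k\|\to0$.*

*Proof.* Multiplying (8) at the accepted point by $l_k/q_k$ gives

$$h_k\ge\frac{\delta r_k^2}{q_k+\eta q_k^{1-1/c}}>0. \tag{10}$$

Let $x^*\in S$. Monotonicity gives $u_k^\top(w_k-x^*)\ge0$, that is, $u_k^\top(x_k-x^*)\ge h_k$. Therefore

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*-\tau h_ku_k\|^2\le\|x_k-x^*\|^2-\tau(2-\tau)h_k^2. \tag{11}$$

Thus $\{x_k\}$ is bounded and $h_k\to0$. Since $r_k\le2\|Q_k\|$ and $Q$ is continuous, $\{w_k\}$ and $\{q_k\}$ are bounded too. As $c\ge1$, (10) yields $r_k\to0$.

Choose a subsequence along which $x_k\to\bar x\in C$. Along it $z_k\to\bar x$ as well, so (9) gives $Q(\bar x)=0$. We may therefore take $x^*=\bar x$ in (11). The sequence $\|x_k-\bar x\|$ is then nonincreasing and has a subsequence tending to $0$, so $x_k\to\bar x$. $\square$

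*Remark 3.* Inequality (11) and the last step of the proof follow Solodov and Svaiter [8]. The use of the last rejected trial is also classical. The calculation in Lemma 2 is the one used for Lipschitz mappings in [1, Lemma 10] and [12, Lemma 7 and Theorem 2]. We stop it before the Lipschitz constant enters, and in that form it replaces the separate argument for continuous mappings. The treatment of the line search weight in (10) corresponds to a computation in [1, Lemma 9].

### 3.3 | Convergence rate analysis

**Assumption 3.** The mapping $Q$ is Lipschitz. Moreover, each $x^*\in S$ has a neighborhood $U$ and a constant $\mu>0$ such that $\|Q(x)\|\ge\mu\operatorname{dist}(x,S)$ for $x\in U\cap C$.

If $Q$ is strongly monotone on $C$ with modulus $\mu$ and $x^*\in S$, the Cauchy–Schwarz inequality gives $\|Q(x)\|\ge\mu\|x-x^*\|$ on $C$. Then $S=\{x^*\}$ and the error bound holds. The next result thus covers both parts of [1, Theorem 4].

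**Theorem 4.** *Under Assumptions 2 and 3, Algorithm 2 satisfies $\operatorname{dist}(x_k,S)=O(k^{-c/2})$.*

*Proof.* Put $e_k=\operatorname{dist}(x_k,S)$, which is positive because $S$ is closed and $Q_k\ne0$. Lipschitz continuity and (9) give $\|Q_k\|=O(r_k)$, and hence $q_k=O(r_k)$. The error bound at the limit of $\{x_k\}$ gives $e_k=O(r_k)$. Since $r_k\to0$, the denominator in (10) is $O(r_k^{1-1/c})$. It follows that $r_k^{1+1/c}=O(h_k)$, and so $e_k^{1+1/c}=O(h_k)$.

Apply (11) with a point $x^*\in S$ nearest to $x_k$. For some $b>0$ and all large $k$,

$$0<e_{k+1}^2\le e_k^2\,\bigl(1-be_k^{2/c}\bigr).$$

Raise this to the power $-1/c$ and use $(1-y)^{-1/c}\ge1+y/c$ for $0\le y<1$. We obtain $e_{k+1}^{-2/c}\ge e_k^{-2/c}+b/c$. Thus $e_k^{-2/c}$ grows at least linearly, as required. $\square$

The improvement over [1] for $c>1$ comes from using the decay of $q_k$ in place of a constant bound. The same device gives linear rates when the line search weight is bounded away from zero; see [11, Section 4].

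## 4 | CONCLUSIONS

The formula for the direction enters the analysis only through the bound $\|d_k+F_k\|\le\|F_k\|/\nu$. For a $C^1$ objective bounded below, this bound and a path-length argument give $\liminf_k\|\omega_k\|=0$ for the iDLHCG method. For a solvable continuous monotone equation, the residual estimate (9) and the projection inequality give convergence of the iDLHCGP iterates. Under the additional assumptions of Theorems 2 and 4, the rates follow from the same estimates. All four proofs apply unchanged to any other directions satisfying (4).
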